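# THE PRICE OF ISOTONIC ESTIMATION IN WICKSELL'S PROBLEM AND IN TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

We determine what is lost when an estimator in an inverse problem is required to be a measure. The data are Poisson and come from Wicksell's problem with one mark or from planar emission tomography. The nonnegative density ranges over a Hölder ball of order $s\ge0$, and the risk is the worst-case root mean squared error for the mass of a single region. For convex regions a signed linear estimator attains the rate $n^{-1/2}\sqrt{\log n}$. Among nonnegative measures, and even among estimators that merely increase with the region, the minimax rate is $n^{-(2+2s)/(5+4s)}$. For discs, increasing estimators attain $n^{-1/2}\sqrt{\log n}$, whereas the minimax rate among nonnegative measures is $n^{-1/2}\log n$. In the unmarked Wicksell problem, linear functionals with $\alpha$-Hölder weights, $\frac12<\alpha<1$, have minimax rate $n^{-1/2}$, but only $n^{-(\alpha+s)/(2+2s)}$ among increasing estimators.

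*AMS subject classifications.* Primary 62G05; secondary 62C20.

*Key words and phrases.* Inverse problems, minimax rate, positivity constraint, plug-in estimator, region of interest.

## 1. Introduction

Wicksell (1925) asked how the sizes of balls hidden in an opaque body can be recovered from the circles seen in a plane section. Substituting the empirical distribution into his inversion formula gives a naive estimator of the size distribution function which is not monotone. Groeneboom and Jongbloed (1995) showed that this defect can be removed at no cost. At an interior point where the density is positive and continuous, their isotonized estimator keeps the optimal rate $n^{-1/2}\sqrt{\log n}$ and halves the asymptotic variance. Efficiency was studied further by Golubev and Levit (1998) and Gili, Jongbloed and van der Vaart (2023). Isotonic estimators for particles with marks appear in Wang and Woodroofe (2007) and McGarrity, Sietsma and Jongbloed (2014).

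Groeneboom and Jongbloed treated Wicksell's problem as a model case for inverse problems, so one would like to know whether their conclusion is general. *Can a signed inverse estimator always be replaced by a genuine measure without losing its rate?* The question is also a practical one. In emission tomography, which reduces to Wicksell's equation under rotational symmetry, filtered back-projection gives signed images, while maximum likelihood [Shepp and Vardi (1982)] gives nonnegative ones. The latter are observed to be biased in regions of low activity [Van Slambrouck et al. (2015)].

We show that the answer is no, and we find the exact loss in rate.

Let $B(v,r)$ be the closed ball with center $v$ and radius $r$ in $\mathbb R^d$, and put $B=B(0,1)$. Until Section 6, $d$ is 1 or 2. For fixed $s\ge0$ the unknown density belongs to
$$\mathscr F_s=\{f\ge0:\ f=0\text{ outside }B(0,4),\ \|f\|_{C^s}\le1\}.$$
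Here $\|\cdot\|_{C^0}$ is the supremum norm on measurable functions. For $s>0$, with $k$ the largest integer smaller than $s$, $\|\cdot\|_{C^s}$ is the sum of the supremum norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder seminorm of the $k$th derivative.

We observe a Poisson process $N$ on a space $\Omega$ with intensity $nRf$, in one of two models.

*The Wicksell model* ($d=1$ or $2$). Here $f$ is the number density of balls with squared radius $5+x_1$ and, if $d=2$, a mark $x_2$ that can be read from the section. A section of area $n$ gives
$$Rf(z)=\int_0^\infty f(z+te_1)\,t^{-1/2}\,dt,\qquad \Omega=(-5,4]\times[-4,4]^{d-1}.$$
For $d=1$, conditioning on the number of circles gives the sampling model of Groeneboom and Jongbloed.

*The tomography model* ($d=2$). As in Johnstone and Silverman (1990), $Rf(\omega,b)$ is the integral of $f$ over the line $\{x:x\cdot\omega=b\}$, and $\Omega=S^1\times[-4,4]$.

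We want to estimate $\mu_f(T)=\int Tf$ for all $T$ in a class $\mathscr T$, where sets are identified with their indicators. An estimator is a family of statistics $\hat\mu(T)$, $T\in\mathscr T$. We call it *isotonic* if $T\le T'$ implies $\hat\mu(T)\le\hat\mu(T')$. We call it *bona fide* if $\hat\mu(T)=\int T\,d\hat\mu$ for a finite nonnegative measure $\hat\mu$ depending measurably on $N$. Its risk is
$$\sup_{f\in\mathscr F_s}\ \sup_{T\in\mathscr T}\ \big(E_f|\hat\mu(T)-\mu_f(T)|^2\big)^{1/2}.\tag{1}$$
The supremum over $T$ is outside the expectation, so this is a pointwise risk. Let
$$r_n(\mathscr T)\le r_n^{\rm iso}(\mathscr T)\le r_n^+(\mathscr T)$$
be the infima of (1) over all estimators, isotonic estimators and bona fide estimators, respectively.

For $d=2$ we consider four classes of regions:

- $\mathscr D_0$, the concentric discs $B(0,r)$ with $\frac12\le r\le\frac32$;
- $\mathscr D$, the discs in $B(0,2)$ of radius at least $\frac12$;
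- $\mathscr C$, the compact convex subsets of $B(0,2)$ that contain a disc of radius $\frac12$;
- $\mathscr S_\beta$, for $\beta>1$, the sets $\Psi(B)$ with $\Psi:\mathbb R^2\to\mathbb R^2$ and $\|\Psi-\mathrm{id}\|_{C^\beta}\le\frac12$ [compare Dudley (1974)].

For $d=1$ and $\frac12<\alpha<1$, let $\mathscr H_\alpha$ consist of the functions $T$ that vanish outside $[-2,2]$ and satisfy $\|T\|_{C^\alpha}\le1$.

Put $\gamma=\beta(1+s)$, with the convention that $\beta=2$ for $\mathscr C$. Theorems 1–4 give the following exact orders, for every $s\ge0$ and, when $d=2$, in both models.

| $\mathscr T$ | $r_n$ | $r_n^{\rm iso}$ | $r_n^+$ |
|---|---|---|---|
| $\mathscr D_0$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-1/2}\sqrt{\log n}$ |
| $\mathscr D$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-1/2}\log n$ |
| $\mathscr C$, $\mathscr S_\beta$ | $n^{-1/2}\sqrt{\log n}$ | $n^{-\gamma/(2\gamma+1)}$ | $n^{-\gamma/(2\gamma+1)}$ |
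| $\mathscr H_\alpha$ | $n^{-1/2}$ | $n^{-(\alpha+s)/(2+2s)}$ | $n^{-(\alpha+s)/(2+2s)}$ |

The column $r_n$ is the expected benchmark, and our subject is the other two columns. The first row is the situation met by Groeneboom and Jongbloed: the sets are nested, and the constraint is free. The second row shows that this changes as soon as the center of the disc may move. Monotonicity is then still free, but being a measure is not.

For convex regions monotonicity alone costs a power of $n$. With bounded densities, filtered back-projection has rate $n^{-1/2}\sqrt{\log n}$, and no nonnegative reconstruction has a better worst-case rate than $n^{-2/5}$. This applies to penalized likelihood estimators, to EM iterates under any stopping rule and to posterior means. By the last row, a polynomial loss occurs even in Wicksell's original problem.

Wherever a loss occurs, $r_n^+$ is also the minimax rate for the *uniform* error over $\mathscr T$ (see Section 5). A bona fide estimator thus pays for all regions in the class, although it is judged on one at a time. For $s>0$ the lower bounds use densities that are small on part of the domain. We make no claim about smooth densities known to be bounded away from zero.

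There are several related negative results. Rosenblatt (1956) and Jacob and Thiery (2015) prove the nonexistence of certain nonnegative unbiased estimators. Bickel and Ritov (1995) argue that functionals of an emission image should be estimated directly from the counts. Bickel and Ritov (2003) study when one estimator can both have the optimal nonparametric rate and be efficient for a class of functionals; we require no accuracy beyond (1). Closest in spirit is the work of Abowd et al. (2021) on differential privacy, where requiring a nonnegative output increases the per-query error by logarithmic factors. We know of no earlier determination of $r_n^{\rm iso}$ or $r_n^+$ in an inverse problem where they differ in order from $r_n$.

The usual testing bounds apply to all estimators and so cannot separate the columns of the table. Sections 2 and 3 give two arguments that do. Section 4 treats a signed estimator, Section 5 its isotonized versions and Section 6 higher dimensions. Some lemmas are proved in the Appendix.

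Throughout, $n$ is large, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s,\alpha,\beta$ and $d$. We write $\|\cdot\|_p$ for norms of functions, $\|\cdot\|_{L^p}$ for norms of random variables, $|A|$ for Lebesgue measure and $\partial^\rho A$ for the set of points within distance $\rho$ of the boundary of $A$.

## 2. Minimax lower bounds for isotonic estimators

**THEOREM 1.** *For $\mathscr T=\mathscr C$ or $\mathscr S_\beta$ we have, in both models,*
$$r_n^{\rm iso}(\mathscr T)\gtrsim n^{-\gamma/(2\gamma+1)}.$$
*In the Wicksell model with $d=1$ we have $r_n^{\rm iso}(\mathscr H_\alpha)\gtrsim n^{-(\alpha+s)/(2+2s)}$.*

Both operators $R$ smooth by half a derivative, in the following sense. The proof is in the Appendix.

**LEMMA 1.** *Let $\varphi$ be bounded and measurable and let $\Phi$ be smooth, both supported in $B(0,4)$. Then*
$$\|R\varphi\|_\infty^2\lesssim\|\varphi\|_\infty^2\operatorname{diam}(\operatorname{supp}\varphi),\qquad \|R\,\partial_1\Phi\|_2^2\lesssim\|\Phi\|_2\|\partial_1\Phi\|_2.\tag{2}$$
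*There is a linear operator $Q$ such that $\int_\Omega Q\Phi\,R\varphi=\int\Phi\varphi$ and, with $\widehat\Phi$ the Fourier transform,*
$$\|Q\Phi\|_2^2\lesssim\int|\xi|\,|\widehat\Phi(\xi)|^2d\xi\lesssim\|\Phi\|_2\|\nabla\Phi\|_2,\qquad \|Q\Phi\|_\infty^2\lesssim\|\Phi\|_\infty\|\nabla^2\Phi\|_\infty.\tag{3}$$

Fix a smooth $f_*\ge0$ with $\|f_*\|_{C^s}\le\frac12$ that is supported in $\{2<|x|<4\}$ and positive on $\{\frac52\le|x|\le\frac72\}$. In both models there is a $c>0$ such that
$$Rf_*\ge c\quad\text{on }\{R\varphi\ne0\},\quad\text{for every }\varphi\text{ supported in }B(0,2).\tag{4}$$
If $Rf'=(1+u)Rf$, the likelihood ratio of $f'$ with respect to $f$ is
$$\Lambda(u)=\exp\Big(-n\int u\,Rf\Big)\prod_{Z\in N}(1+u(Z)).$$
We put $I(u)=n\int u^2Rf$, so that $E_f\Lambda(u)^2=e^{I(u)}$.

The next lemma is the key to Theorem 1. Along a short line segment of intensities, the mean of a nonnegative statistic is almost log-convex. A positive linear function that is not constant is strictly log-concave. Each increment of an isotonic estimator is therefore biased, and the lemma adds these biases over a cube, in the manner of Assouad (1983). It uses only the linearity of $R$.

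**LEMMA 2.** *Suppose that*
$$f_\varepsilon=f_0+\sum_{i=1}^m\varepsilon_i\varphi_i\in\mathscr F_s,\qquad T_\eta=T_0+\sum_{i=1}^m\eta_i\tau_i\in\mathscr T$$
*for all $\varepsilon\in\{-1,0,1\}^m$ and $\eta\in\{0,1\}^m$, where $\tau_i\ge0$ and $\mu_{f_\varepsilon}(\tau_i)=w(1+\varepsilon_i)$. Suppose also that, whenever $\varepsilon_i=0$, the function $u=R\varphi_i/Rf_\varepsilon$ (with $0/0=0$) satisfies*
$$n\int u^2Rf_\varepsilon\le\frac14,\qquad\|u\|_\infty^2\le\frac1{8\log 4m}.\tag{5}$$
*Then every isotonic estimator has root mean squared error at least $mw/100$ at some pair $(f_\varepsilon,T_\eta)$.*

**PROOF.** Let $r$ be the largest of these errors. We may assume that $r<\infty$.

First fix $i$ and all $\varepsilon_k$ with $k\ne i$. Write $E_-,E_0,E_+$ for the expectations at the three values of $\varepsilon_i$. The likelihood ratios $\Lambda_\pm=\Lambda(\pm u)$ with respect to the middle law $P_0$ satisfy
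$$\Lambda_+\Lambda_-=\prod_{Z\in N}(1-u(Z)^2)\ge1-\sum_{Z\in N}u(Z)^2.$$
Let $F$ be the event that the last sum exceeds $\frac34$. Outside $F$,
$$\Lambda_-+\tfrac1{16}\Lambda_+\ge\tfrac12\sqrt{\Lambda_+\Lambda_-}\ge\tfrac14.$$
With $t=8\log4m$ we have $tu^2\le1$, so Markov's inequality and (5) give
$$P_0(F)\le\exp\Big(-\tfrac34t+n\int(e^{tu^2}-1)Rf_\varepsilon\Big)\le\exp\Big(-\tfrac34t+\tfrac{e-1}4t\Big)\le(4m)^{-2}.$$
Hence every nonnegative statistic $X$ satisfies
$$\tfrac14E_0X-E_-X-\tfrac1{16}E_+X\le\tfrac14E_0X1_F\le\frac{(E_0X^2)^{1/2}}{16m}.\tag{6}$$

Now let the triples $(\varepsilon_i,\eta_i,\eta_i')$ be independent, with $\varepsilon_i$ uniform on $\{-1,0,1\}$, $\eta_i,\eta_i'\in\{0,1\}$ and
$$P(\eta_i=1\mid\varepsilon_i)=\tfrac14 1_{\{\varepsilon_i=0\}},\qquad P(\eta_i'=1\mid\varepsilon_i)=1_{\{\varepsilon_i=-1\}}+\tfrac1{16}1_{\{\varepsilon_i=1\}}.$$
Given all the triples, generate $N$ from $f_\varepsilon$. For the true values,
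$$E\big[\mu_{f_\varepsilon}(T_\eta)-\mu_{f_\varepsilon}(T_{\eta'})\big]=\frac{mw}3\Big(\frac14-\frac2{16}\Big)=\frac{mw}{24}.\tag{7}$$
For the estimates, changing one coordinate at a time gives
$$\hat\mu(T_\eta)-\hat\mu(T_{\eta'})=\sum_i(\eta_i-\eta_i')X_i,\qquad X_i=\hat\mu\big(T_{(\eta_{<i},1,\eta'_{>i})}\big)-\hat\mu\big(T_{(\eta_{<i},0,\eta'_{>i})}\big).$$
Condition on the triples with index different from $i$. Then $X_i$ is a fixed statistic. It is nonnegative because $\hat\mu$ is isotonic, and $(E_0X_i^2)^{1/2}\le w+2r$. The conditional mean of $(\eta_i-\eta_i')X_i$ is one third of the left side of (6). Therefore
$$E\big[\hat\mu(T_\eta)-\hat\mu(T_{\eta'})\big]\le\frac{w+2r}{48}.$$
This expectation differs from (7) by at most $2r$. So $49r/24\ge mw/48$, which proves the lemma. □

**PROOF OF THEOREM 1.** We fix four smooth functions on the line.

- The functions $\zeta\not\equiv0$ and $\tilde\zeta$ have values in $[0,1]$ and support in $(-\frac12,\frac12)$, and $\tilde\zeta=1$ on the support of $\zeta$.
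- The function $\vartheta$ has values in $[-1,1]$, support in $(-3,3)$ and integral zero, and equals 1 on $[-\frac12,1]$.
- The function $\chi$ has values in $[0,1]$ and support in $(-4,4)$, and equals 1 on $[-3,3]$.

Divide $[-\frac12,\frac12]$ into $m$ equal intervals with midpoints $t_i$. Below, $c_1$ and $c_2$ are small constants.

Let $d=2$. Put $a(y)=\sqrt{1-y^2}$, $h=c_1m^{-\beta}$ and $\delta=c_2h^s$. In the coordinates $\xi=(x_1-a(x_2))/h$ and $y_i=m(x_2-t_i)$ define
$$f_0=f_*+\delta\sum_i\chi(\xi)\tilde\zeta(y_i),\qquad\varphi_i=\delta\,\vartheta(\xi)\tilde\zeta(y_i),$$
$$T_0=1_B,\qquad\tau_i=1_{\{0<\xi\le\zeta(y_i)\}}.$$
Terms with different indices have disjoint supports. The function $f_\varepsilon-f_*$ is nonnegative and supported in $B(0,2)$, and its $k$th derivatives are $O(\delta h^{-k})$ for each $k$. So $f_\varepsilon\in\mathscr F_s$ for small $c_2$.

The set $T_\eta$ arises from $B$ by moving the boundary arc $x_1=a(x_2)$ to $x_1=a(x_2)+b(x_2)$, where $b=h\sum_i\eta_i\zeta(y_i)$ and $\|b\|_{C^\beta}\lesssim c_1$. It is the image of $B$ under $x\mapsto x+b(x_2)\chi_1(x_1)e_1$, where $\chi_1$ is smooth and increases from 0 at $x_1\le0$ to 1 at $x_1\ge\frac12$. So $T_\eta\in\mathscr S_\beta$ for small $c_1$. If $\beta=2$, then $a+b$ is concave because $a''\le-1$, and $T_\eta\in\mathscr C$.

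Where $\tau_i=1$ we have $f_\varepsilon=\delta(1+\varepsilon_i)$. Thus $w=\delta hm^{-1}\int\zeta$.

Since $\int\vartheta=0$, we can write $\varphi_i=\delta h\,\partial_1\Phi_i$ with $\Phi_i$ compactly supported, $\|\Phi_i\|_2^2\lesssim h/m$ and $\|\partial_1\Phi_i\|_2^2\lesssim1/(hm)$. By (2),
$$\|R\varphi_i\|_2^2\lesssim\delta^2h^2/m\lesssim m^{-2\gamma-1},\qquad\|R\varphi_i\|_\infty^2\lesssim1/m.$$
In view of (4), condition (5) holds for $m=\lceil Cn^{1/(2\gamma+1)}\rceil$ with $C$ large. Lemma 2 gives a lower bound of order $mw\asymp m^{-\gamma}$.

For $d=1$ put $h=1/(8m)$, $\delta=c_2h^s$, $\xi_i=(x-t_i)/h$ and
$$f_0=f_*+\delta\sum_i\chi(\xi_i),\qquad\varphi_i=\delta\vartheta(\xi_i),\qquad T_0=0,\qquad\tau_i=c_1h^\alpha\zeta(\xi_i).$$
Then $f_\varepsilon\in\mathscr F_s$ and $T_\eta\in\mathscr H_\alpha$. Now (2) gives $\|R\varphi_i\|_2^2\lesssim h^{2+2s}$ and $\|R\varphi_i\|_\infty^2\lesssim h$. So (5) holds for $m=\lceil Cn^{1/(2+2s)}\rceil$, and $mw\asymp h^{\alpha+s}$. □

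The loss also occurs at a density and a region that do not vary with $n$.

**COROLLARY 1.** *Let $\mathscr T=\mathscr C$ or $\mathscr S_\beta$, let $(\hat\mu_n)$ be bona fide estimators and let $0<a_n=o(n^{-\gamma/(2\gamma+1)})$. Then there are $f\in\mathscr F_s$ and $A\in\mathscr T$ such that*
$$\limsup_{n\to\infty}a_n^{-2}E_f|\hat\mu_n(A)-\mu_f(A)|^2=\infty.$$

**PROOF.** Choose disjoint open intervals $Y_k\subset[-\frac12,\frac12]$ and start from $(f^0,A^0)=(f_*,B)$. At stage $k$, repeat the construction above with $(f^{k-1},A^{k-1})$ in place of $(f_*,B)$. Use the constants $2^{-k}c_1$ and $2^{-k}c_2$, and only those of the $m$ intervals that lie in $Y_k$.

For each large $n$, Lemma 2 gives a pair at which the root mean squared error is at least $c(k)n^{-\gamma/(2\gamma+1)}$. This pair differs from the previous one only in $\partial^{4h}B$. Take $n=n_k>n_{k-1}$ so large that the error exceeds $ka_{n_k}$ and $4h\le\rho_l$ for all $l<k$, and call the pair $(f^k,A^k)$.

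Then choose $\rho_k>0$ such that the error at $n_k$ still exceeds $ka_{n_k}$ whenever $f\in\mathscr F_s$ equals $f^k$ outside $\partial^{\rho_k}B$ and $A^k\subset A\subset A^k\cup B(0,1+\rho_k)$. To see that this is possible, truncate the loss at a high level and let $\rho_k\to0$. Uniformly over such pairs, the law of $N$ converges in total variation, $\mu_f(A)\to\mu_{f^k}(A^k)$ and
$$\hat\mu_{n_k}(A\setminus A^k)\le\hat\mu_{n_k}\big(B(0,1+\rho_k)\setminus B\big)\to0.$$
The Hölder norms of the successive modifications are summable, so the limiting pair belongs to $\mathscr F_s\times\mathscr T$. Its error at $n_k$ exceeds $ka_{n_k}$ for every $k$. □

## 3. Minimax lower bounds for discs

Discs form a three-parameter family and contain no large cube of the kind used in Lemma 2. A different argument is needed, and by Theorem 4 below it has to use additivity.

**THEOREM 2.** *In both planar models,*
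$$r_n(\{B\})\gtrsim n^{-1/2}\sqrt{\log n},\qquad r_n^+(\mathscr D)\gtrsim n^{-1/2}\log n.$$

We hide a perturbation near a circle with unknown center. The perturbation has of the order of $\log n$ scales, each of which moves a mass of order $n^{-1/2}$ across the circle. We then average likelihood ratios over the center, as in minimax detection [Ingster and Suslina (2003)], but separately over the circles through each point of the plane.

Put $\kappa=1/30$. Let $J$ be the largest integer with $2^{J(1+s)}\le\sqrt n$, and put
$$H=2^J,\qquad J_0=\lfloor(1-\kappa)J\rfloor,\qquad h=2^{-J_0}\asymp H^{\kappa-1}.$$
Let $\vartheta_1$ be smooth, odd and supported in $\{\frac12<|t|<1\}$, with $\int_{-\infty}^0\vartheta_1=1$. For $0<\theta\le1$ define
$$p(t)=\theta n^{-1/2}\sum_{J_0<j\le J}2^j\vartheta_1(2^jt).$$
Let $\psi(x)=p(x_1-a(x_2))\zeta(x_2)$ in the Wicksell model and $\psi(x)=p(|x|^2-1)$ in the tomography model. Put $S=B\setminus B(0,1-h)$, $V=[0,\frac18]^2$ and $\psi_v=\psi(\cdot-v)$. The following estimates are proved in the Appendix.

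**LEMMA 3.** *For distinct $v,v'\in V$,*
$$\|\psi\|_\infty\lesssim\theta H^{-s},\qquad\|\psi\|_{C^s}\lesssim\theta,\qquad\int_B\psi=\int_S\psi\asymp\theta n^{-1/2}\log n,\tag{8}$$
$$n\|R\psi_v\|_2^2\lesssim\theta^2\log n,\qquad\|R\psi_v\|_\infty\lesssim H^{-1/2},\qquad n\int|R\psi_v\,R\psi_{v'}|\lesssim\frac{Hh^2}{|v-v'|}.\tag{9}$$

Let $\chi_0\ge0$ be smooth, supported in $B(0,4)$ and equal to 1 on $B(0,2)$. Put $\bar f=f_*+\delta\chi_0$, where $\delta=cH^{-s}$ with $c$ small. By (8), $\bar f$ and all $\bar f+\psi_v$ belong to $\mathscr F_s$ when $\theta$ is small enough.

In this section $E$ and $L^p$ refer to $\bar f$, and $E_v$ refers to $\bar f+\psi_v$. Put $u_v=R\psi_v/R\bar f$ and $\Lambda_v=\Lambda(u_v)$.

**LEMMA 4.** *If $\theta$ is a sufficiently small constant, the random function*
$$\Sigma(x)=\int_V1_S(x-v)(\Lambda_v-1)\,dv$$
*satisfies $\big\|\sup_{x\in B(0,2)}|\Sigma(x)|\big\|_{L^2}\lesssim1/H$.*

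**PROOF.** Put $\nu=8/\kappa=240$. For $|u|\le\frac12$ and fixed $q\ge2$,
$$E\Lambda(u)^q=\exp\Big(n\int\big((1+u)^q-1-qu\big)R\bar f\Big)\le e^{C_qI(u)}.\tag{10}$$
By (4), (9) and $\log n\asymp\log H$, we can therefore fix $\theta$ such that
$$\|\Lambda(u_v1_{\Omega'})\|_{L^\nu}\le H^\kappa\quad\text{for all }v\in V\text{ and all measurable }\Omega'\subset\Omega.\tag{11}$$
Furthermore, $\log\Lambda(u)=\int\log(1+u)\,d(N-EN)+O(I(u))$. Combine Bernstein's inequality for this integral with $|\Lambda-1|\le(1+\Lambda)|\log\Lambda|$, (10) and the Cauchy–Schwarz inequality. This gives
$$\|\Lambda(u)-1\|_{L^\nu}\lesssim I(u)^{1/2}+\|u\|_\infty\quad\text{if }I(u)\le1.\tag{12}$$

Fix $x$. Divide $V$ into $M^2$ equal squares, with $M=\lceil H^{6\kappa}\rceil$. Color them with four colors so that squares of the same color are at least $1/(8M)$ apart. Let $V_k$ be the squares of one color and put $m_k=|V_k\cap(x-S)|$. Since $S$ is an annulus of width $h\ll1/M$,
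$$m_k\lesssim h/M,\qquad\sum_km_k\lesssim h.$$
The contribution of this color to $\Sigma(x)$ is an average of sums $\sum_km_k(\Lambda_{v_k}-1)$ over choices of points $v_k\in V_k$. By Minkowski's inequality it is enough to bound one such sum, uniformly in the choice.

Partition $\Omega$ into sets $\Omega_k$ such that $|u_{v_k}|=\max_l|u_{v_l}|$ on $\Omega_k$. Put $u_k'=u_{v_k}1_{\Omega_k}$ and $u_k''=u_{v_k}-u_k'$. Then $\Lambda_{v_k}=\Lambda(u_k')\Lambda(u_k'')$, and the two factors are independent. By (4) and (9),
$$I(u_k'')\le\sum_{l\ne k}n\int|u_{v_k}u_{v_l}|\,R\bar f\lesssim M^3Hh^2\asymp H^{20\kappa-1}=H^{-10\kappa}.$$
Hence (11) and (12) give $\|\Lambda_{v_k}-\Lambda(u_k')\|_{L^\nu}\lesssim H^{-4\kappa}$.

The variables $\Lambda(u_k')-1$ are independent and centered. The Marcinkiewicz–Zygmund inequality now yields
$$\Big\|\sum_km_k(\Lambda_{v_k}-1)\Big\|_{L^\nu}\lesssim H^\kappa\Big(\sum_km_k^2\Big)^{1/2}+hH^{-4\kappa}\lesssim hH^{-2\kappa}.$$
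So $\|\Sigma(x)\|_{L^\nu}\lesssim hH^{-2\kappa}$ for every $x$.

A grid of mesh $H^{-4}$ has $O(H^8)$ points in $B(0,2)$. The maximum of $|\Sigma|$ over this grid therefore has $L^\nu$-norm $\lesssim H^{8/\nu}hH^{-2\kappa}\asymp1/H$. Finally, the Cauchy–Schwarz inequality gives
$$|\Sigma(x)-\Sigma(x')|\lesssim|x-x'|^{1/2}\Big(\int_V(\Lambda_v-1)^2dv\Big)^{1/2}.$$
By (11), passing from the grid to all $x$ adds only $O(H^{\kappa-2})$ in $L^2$. □

**PROOF OF THEOREM 2.** Let $\hat\mu$ be bona fide with finite risk $r$ over $\mathscr D$, and take $\theta$ as in Lemma 4. The annulus $S+v$ is the difference of two discs in $\mathscr D$. So (8) gives
$$E_v\hat\mu(S+v)-E\hat\mu(S+v)\ge c'n^{-1/2}\log n-4r.$$
On the other hand, Fubini's theorem, the nonnegativity of $\hat\mu$ and Lemma 4 give
$$\int_V\big[E_v\hat\mu(S+v)-E\hat\mu(S+v)\big]dv=E\int_{B(0,2)}\Sigma\,d\hat\mu\lesssim\frac{\|\hat\mu(B(0,2))\|_{L^2}}H\le\frac{4\pi\delta+r}H.$$
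The last step uses $B(0,2)\in\mathscr D$. Since $\delta/H\asymp n^{-1/2}$, we obtain $r\gtrsim n^{-1/2}\log n$.

For the first assertion, consider any estimator with risk $r$ and two densities $f,f'$ with likelihood ratio $\Lambda(u)$. Comparing $E_{f'}\hat\mu(T)$ with both true values gives
$$|\mu_{f'}(T)-\mu_f(T)|\le r+\big|E_f\Lambda(u)(\hat\mu(T)-\mu_f(T))\big|\le\big(1+e^{I(u)/2}\big)r.\tag{13}$$
Apply this with $T=B$, $f=\bar f$, $f'=\bar f+\psi$ and $\theta=(\log n)^{-1/2}$, and use (8) and (9). □

For $d=1$, applying (13) to $f_*$ and $f_*+n^{-1/2}\zeta$, with $T$ a small multiple of $\zeta$, shows that $r_n(\mathscr H_\alpha)\gtrsim n^{-1/2}$.

## 4. Rates of a smoothed naive estimator

Let $K$ be smooth, even and supported in $B(0,\frac14)$, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil+1$. Put $K_j=2^{jd}K(2^j\cdot)$ for $j\ge0$, and $K_{-1}=0$. We use the twicing operators [see Newey, Hsieh and Robins (2004)]
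$$P_jT=2K_j*T-K_j*K_j*T,\qquad\Delta_j=P_j-P_{j-1},$$
and define
$$\tilde\mu_J(T)=\frac1n\int QP_JT\,dN.$$
This is the integral of $T$ with respect to a signed measure. It is a smoothed naive estimator in the Wicksell model and a filtered back-projection in the tomography model.

**THEOREM 3.** *The following bounds hold uniformly in $f\in\mathscr F_s$, each for a suitable deterministic choice of $J$.*

(i) *The risk* (1) *of $\tilde\mu_J$ is $O(n^{-1/2}\sqrt{\log n})$ over $\mathscr C$ and $\mathscr S_\beta$, and $O(n^{-1/2})$ over $\mathscr H_\alpha$.*

(ii) *We have*
$$\Big\|\sup_{T\in\mathscr T}|\tilde\mu_J(T)-\mu_f(T)|\Big\|_{L^2}\lesssim\begin{cases}n^{-1/2}\log n,&\mathscr T=\mathscr D,\\ n^{-\gamma/(2\gamma+1)},&\mathscr T=\mathscr C\text{ or }\mathscr S_\beta,\\ n^{-(\alpha+s)/(2+2s)},&\mathscr T=\mathscr H_\alpha.\end{cases}$$

The geometry enters through the next lemma, which is proved in the Appendix. Note that $\mathscr D_0\subset\mathscr D\subset\mathscr C$.

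**LEMMA 5.** *Let $\mathscr T=\mathscr C$ or $\mathscr S_\beta$, and let $A,A'\in\mathscr T$.*

(i) *For $0<\rho\le1$, the class $\mathscr T$ can be split into at most $\exp(C\rho^{-1/\beta})$ parts such that $A\triangle A'\subset\partial^\rho A$ within each part. For convex sets this inclusion holds whenever the Hausdorff distance is at most $\rho$.*

(ii) *We have $\|Q\Delta_j1_A\|_2\lesssim1$ and $\|Q\Delta_j1_A\|_\infty\lesssim2^j$. If $A\triangle A'\subset\partial^\rho A$, then*
$$\|Q\Delta_j(1_A-1_{A'})\|_2\lesssim2^j\rho,\qquad\|Q\Delta_j(1_A-1_{A'})\|_\infty\lesssim4^j\rho.$$

(iii) *For $-1\le k<l$ we have $\|Q(P_l-P_k)1_A\|_2^2\lesssim l-k$.*

Put $G(u)=n^{-1}\int u\,d(N-E_fN)$. As $Rf$ is bounded, $\|G(u)\|_{L^2}\lesssim n^{-1/2}\|u\|_2$.

We also use a standard chaining bound. Let $U$ be a set of functions with $\|u\|_2\le\sigma$ and $\|u\|_\infty\le b$, and with covering numbers $\mathcal N_2$ and $\mathcal N_\infty$ for these two norms. Bernstein's inequality and Theorem 3.5 and inequality (4) of Dirksen (2015) give
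$$\Big\|\sup_{u\in U}|G(u)|\Big\|_{L^2}\lesssim\frac1{\sqrt n}\int_0^\sigma\sqrt{\log2\mathcal N_2(t)}\,dt+\frac1n\int_0^b\log2\mathcal N_\infty(t)\,dt.\tag{14}$$

**PROOF OF THEOREM 3.** By Lemma 1,
$$\tilde\mu_J(T)-\mu_f(T)=G(QP_JT)-\int(T-K_J*T)(f-K_J*f).\tag{15}$$
We have $\|f-K_J*f\|_\infty\lesssim2^{-Js}$. Also, $\|T-K_J*T\|_1$ is $O(2^{-J})$ for our sets and $O(2^{-J\alpha})$ for $\mathscr H_\alpha$. The bias is therefore $O(2^{-J(1+s)})$ and $O(2^{-J(\alpha+s)})$, respectively.

(i) For sets the variance is $O(J/n)$ by Lemma 5(iii), and we take $2^J\asymp\sqrt n$. For $T\in\mathscr H_\alpha$ we have $\|\Delta_jT\|_\infty\lesssim2^{-j\alpha}$ and $\|(\Delta_jT)'\|_\infty\lesssim2^{j(1-\alpha)}$. By (3), $\|Q\Delta_jT\|_2\lesssim2^{j(1/2-\alpha)}$, which is summable. So the variance is $O(1/n)$, and we take $2^J\asymp n$.

(ii) Parametrize discs by center and radius. By Lemma 5 the functions $QP_J1_A$, $A\in\mathscr D$, have $\sigma\lesssim\sqrt J$ and $b\lesssim2^J$. They are Lipschitz in the three parameters, with constant $O(2^J)$ for $\|\cdot\|_2$ and $O(4^J)$ for $\|\cdot\|_\infty$. The right side of (14) is thus $O(Jn^{-1/2}+J2^J/n)$. Take $2^J\asymp\sqrt n$.

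For $\mathscr C$ and $\mathscr S_\beta$ apply (14) to $\{Q\Delta_j1_A\}$, for each $j$ separately. By Lemma 5, $\sigma\lesssim1$, $b\lesssim2^j$, and both $\log\mathcal N_2(t)$ and $\log\mathcal N_\infty(2^jt)$ are $O((2^j/t)^{1/\beta})$. The integrals converge because $\beta>1$. Summing over $j\le J$ bounds the stochastic term in (15) by a multiple of
$$n^{-1/2}2^{J/(2\beta)}+n^{-1}2^{J(1+1/\beta)}.$$
With $2^{J(2+2s+1/\beta)}\asymp n$, this and the bias are $O(2^{-J(1+s)})=O(n^{-\gamma/(2\gamma+1)})$.

For $\mathscr H_\alpha$ put $k_{j,x}=(K_j-K_{j-1})(\cdot-x)$. Factorizing $\Delta_j$ gives
$$G(Q\Delta_jT)=\int_{-3}^3(2T-K_j*T-K_{j-1}*T)(x)\,G(Qk_{j,x})\,dx.$$
The first factor is $O(2^{-j\alpha})$ uniformly in $T$, and $\|Qk_{j,x}\|_2\lesssim2^j$ by (3). So the supremum of the stochastic term has $L^2$-norm $O(n^{-1/2}2^{J(1-\alpha)})$. Take $2^{J(2+2s)}\asymp n$. □

## 5. Isotonized versions of the naive estimator

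A bona fide estimator can always be obtained by projection. For discs there is also a better, nonadditive, isotonization.

For $A',A''\in\mathscr D$ let $A_t=(1-t)A'+tA''$ be the disc with linearly interpolated center and radius, and put
$$T_{A',A''}=\int_0^11_{A_t}\,dt.$$
With $2^J\asymp\sqrt{n/\log n}$, define
$$\mu^*(A)=\max_{A'\subset A}\ \min_{A''\supset A}\ \tilde\mu_J(T_{A',A''}),\qquad A\in\mathscr D,$$
where $A'$ and $A''$ range over $\mathscr D$. This imitates the max–min formula for the slope of a convex minorant. Block versions of that formula for multivariate regression are studied by Fokianos, Leucht and Neumann (2020).

**THEOREM 4.** (i) *The rates in Theorem* 3(ii) *are attained by bona fide estimators.*

(ii) *The estimator $\mu^*$ is isotonic and has risk $O(n^{-1/2}\sqrt{\log n})$ over $\mathscr D$.*

(iii) *We have $r_n^+(\mathscr D_0)\lesssim n^{-1/2}\sqrt{\log n}$.*

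Part (ii) rests on the following lemma, proved in the Appendix. It says that, up to a bounded error, an average along a segment of discs starting at $A$ depends only on the length of the segment.

**LEMMA 6.** *For all $A,A'\in\mathscr D$ there is a $k\in\{-1,\dots,J\}$ such that*
$$\|QP_JT_{A,A'}-QP_k1_A\|_2\lesssim1.$$

**PROOF OF THEOREM 4.** (i) Let $(f_k)$ be a sequence that is dense in $\mathscr F_s$ for $\|\cdot\|_1$. Let $\hat f$ be its first member for which $\sup_T|\tilde\mu_J(T)-\mu_{f_k}(T)|$ is within $1/n$ of the infimum over $k$. Then
$$\sup_T|\mu_{\hat f}(T)-\mu_f(T)|\le2\sup_T|\tilde\mu_J(T)-\mu_f(T)|+1/n.$$

(ii) When $A$ grows, the maximum is taken over a larger set and the minimum over a smaller one. So $\mu^*$ is isotonic.

If $A'\subset A\subset A''$, then $T_{A',A}\le1_A\le T_{A,A''}$. Taking $A''=A$ for an upper bound and $A'=A$ for a lower bound, and using (15), we get
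$$|\mu^*(A)-\mu_f(A)|\le\sup_{A'\in\mathscr D}|G(QP_JT_{A,A'})|+O(2^{-J}).$$
Fix $A$ and apply (14) to $U=\{QP_JT_{A,A'}:A'\in\mathscr D\}$. As in the proof of Theorem 3, $\sigma\lesssim\sqrt J$, $b\lesssim2^J$ and
$$\mathcal N_2(t)\lesssim1+(2^J/t)^3,\qquad\mathcal N_\infty(t)\lesssim1+(4^J/t)^3.$$
By Lemma 6 and Lemma 5(iii), there is a constant $t_0$ such that also $\mathcal N_2(t)\lesssim1+J/t^2$ for $t\ge t_0$. The first integral in (14) is therefore at most a multiple of
$$\int_0^{t_0}\sqrt{\log(2+2^J/t)}\,dt+\int_0^{C\sqrt J}\sqrt{\log(2+J/t^2)}\,dt\lesssim\sqrt J.$$
The second integral is $O(J2^J)$. By the choice of $J$, all terms of the error are $O(n^{-1/2}\sqrt{\log n})$.

(iii) The function $r\mapsto\max\{\mu^*(B(0,r)),0\}$ is nondecreasing. On $[\frac12,\frac32]$ its right-continuous version equals $r\mapsto\hat\mu(B(0,r))$ for a finite rotation invariant measure $\hat\mu$. The risk bound carries over by Fatou's lemma. □

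This completes the proof of the table in Section 1.

The projection in (i) can be applied to any estimator whose uniform error is measurable. Theorems 1 and 2 therefore show that the rates in Theorem 3(ii) are also the minimax rates for the uniform error.

## 6. Higher dimensions

For $d\ge3$ the Wicksell model has $d-1$ marks. In the tomography model $Rf(\omega,b)$ is now the integral of $f$ over the line $b+\mathbb R\omega$, where $\omega\in S^{d-1}$, $b\perp\omega$ and $|b|\le4$. Define $\mathscr C$ and $\mathscr S_\beta$ as before, with balls in place of discs.

**THEOREM 5.** *Let $d\ge3$ and $\mathscr T=\mathscr C$ or $\mathscr S_\beta$. In both models,*
$$r_n(\mathscr T)\lesssim n^{-1/2}\sqrt{\log n},\qquad r_n^{\rm iso}(\mathscr T)\gtrsim n^{-\gamma/(2\gamma+d-1)}.$$
*For $\mathscr S_\beta$ with $\beta>d-1$, the second rate is attained by a bona fide estimator.*

**PROOF.** The proofs of Lemmas 1 and 5 in the Appendix cover every $d\ge2$. The only change in the statements is that the exponent $1/\beta$ in Lemma 5(i) becomes $(d-1)/\beta$. So the proof of Theorem 3(i) is unchanged. If $\beta>d-1$, the proofs of Theorems 3(ii) and 4(i) apply with $2^{J(2+2s+(d-1)/\beta)}\asymp n$.

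In the proof of Theorem 1, replace $x_2$ by $x'=(x_2,\dots,x_d)$ and put $a(x')=\sqrt{1-|x'|^2}$, whose Hessian is at most minus the identity. Replace the $m$ intervals by $\asymp m^{d-1}$ disjoint cubes of side $1/m$ in $\{|x'|\le\frac12\}$, and $\zeta,\tilde\zeta$ by their tensor powers. Then
$$w\asymp\delta hm^{1-d},\qquad\|R\varphi_i\|_2^2\lesssim\delta^2h^2m^{1-d},\qquad\|R\varphi_i\|_\infty^2\lesssim1/m.$$
Lemma 2 applies when $m=\lceil Cn^{1/(2\gamma+d-1)}\rceil$ and gives a bound of order $\delta h\asymp m^{-\gamma}$. □

For bounded densities in three-dimensional tomography, therefore, no nonnegative reconstruction has a worst-case rate better than $n^{-1/3}$ over convex regions.

## APPENDIX

**PROOF OF LEMMA 1.** The first bound in (2) is immediate in both models.

In the Wicksell model put
$$Q\Phi(z)=\frac1\pi\int_0^\infty\partial_1\Phi(z-te_1)\,t^{-1/2}dt.$$
The product $Q\Phi\,R\varphi$ vanishes outside $\Omega$. The identity $\int Q\Phi\,R\varphi=\int\Phi\varphi$ follows from Fubini's theorem and $\int_0^u(t(u-t))^{-1/2}dt=\pi$.

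The maps $\Phi\mapsto Q\Phi$ and $\Phi\mapsto R\partial_1\Phi$ are Fourier multipliers whose moduli are constant multiples of $|\xi_1|^{1/2}$. Plancherel's identity and the Cauchy–Schwarz inequality give the bounds for $\|\cdot\|_2$. On $\Omega$ we have $|Q\Phi|^2\lesssim\|\partial_1\Phi\|_\infty^2\lesssim\|\Phi\|_\infty\|\nabla^2\Phi\|_\infty$.

In the tomography model, the Fourier transform of $R\Phi(\omega,\cdot)$ is the restriction of $\widehat\Phi$ to the subspace orthogonal to the lines of integration. Averaging Lebesgue measure on these subspaces over $\omega$ gives a multiple of $|\xi|^{-1}d\xi$. Hence
$$\|R\Phi\|_2^2=c\int|\xi|^{-1}|\widehat\Phi(\xi)|^2d\xi,$$
which implies the second bound in (2). By the same formula, a suitable multiple $Q\Phi$ of the square root of minus the Laplacian in $b$, applied to $R\Phi$, satisfies the identity and the first part of (3).

Up to a constant, that square root maps a function $g$ on $\mathbb R^{d-1}$ to
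$$\int\big(2g(b)-g(b+t)-g(b-t)\big)|t|^{-d}dt.$$
Splitting the integral at $|t|=\rho$ bounds it by a multiple of $\rho\|\nabla^2g\|_\infty+\|g\|_\infty/\rho$. Take $g=R\Phi(\omega,\cdot)$ and optimize over $\rho$. □

**PROOF OF LEMMA 3.** The terms of $p$ have disjoint supports in $(-h/2,h/2)$. So the $k$th derivatives of $\psi$ are $O(\theta n^{-1/2}H^{1+k})=O(\theta H^{k-s})$ for each $k$, which gives the two norm bounds in (8). The function $\psi$ vanishes on $B\setminus S$. Its integral over $B$ is a positive constant times $\int_{-\infty}^0p=\theta n^{-1/2}(J-J_0)$. This proves (8).

Put $q(t)=\int_0^\infty p(t+u)u^{-1/2}du$. In the two models,
$$R\psi(z)=q(z_1-a(z_2))\zeta(z_2)\qquad\text{and}\qquad R\psi(\omega,b)=q(b^2-1),$$
respectively. Since $\int\vartheta_1=0$, the same transform of $\vartheta_1$ is $O((1+|t|)^{-3/2})$. Hence
$$\sqrt n\,|q(t)|\lesssim\theta\sum_{J_0<j\le J}\frac{2^{j/2}}{(1+2^j|t|)^{3/2}}\lesssim\theta\min\{H^{1/2},\,|t|^{-1/2},\,h|t|^{-3/2}\}.$$
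Together with $|b^2-1|\ge\big||b|-1\big|$ and $n\ge H^2$, this gives the first two bounds in (9).

For the third bound put $\lambda(t)=(1+|t|/h)^{-3/2}$. Then
$$\sqrt n\,|q|\lesssim H^{1/2}\lambda,\qquad\lambda*\lambda\lesssim h\lambda,\qquad\int\lambda\lesssim h,\qquad\lambda(t)\le h/|t|.$$

In the tomography model $R\psi_v(\omega,b)=R\psi(\omega,b-v\cdot\omega)$. Integration over $b$ gives
$$n\int|R\psi_vR\psi_{v'}|\lesssim Hh\sum_{i\in\{-2,0,2\}}\int_{S^1}\lambda\big((v-v')\cdot\omega+i\big)\,d\omega\lesssim\frac{Hh^2}{|v-v'|}.$$
For $i=\pm2$ we used that $|v-v'|<1$.

In the Wicksell model, integration over $z_1$ gives a bound of order $Hh\int\lambda(D(y))\,dy$, where
$$D(y)=v_1-v_1'+a(y-v_2)-a(y-v_2').$$
The integral is over the interval on which both arguments of $a$ lie in $[-\frac12,\frac12]$. There $|a'|\le1/\sqrt3$ and $a''\le-1$. If $|v_2-v_2'|\ge|v_1-v_1'|$, then $D$ is monotone with $|D'|\ge|v-v'|/2$. Otherwise $|D|\ge|v-v'|/4$ throughout. In both cases $\int\lambda(D(y))\,dy\lesssim h/|v-v'|$. □

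**PROOF OF LEMMA 5.** (i) Let $A$ and $A'$ be convex, at Hausdorff distance at most $\rho$. Clearly $A'\setminus A\subset\partial^\rho A$. If $x\in A\setminus A'$, move $x$ a distance $\rho$ directly away from its nearest point in $A'$. The new point is farther than $\rho$ from $A'$ and so lies outside $A$. Thus $x\in\partial^\rho A$. The number of parts follows from the bound $O(\rho^{-(d-1)/2})$ for the Hausdorff entropy of the convex subsets of a ball [Bronshtein (1976)].

Now let $A=\Psi(B)$ and $A'=\Psi'(B)$ be in $\mathscr S_\beta$, with $|\Psi-\Psi'|\le\rho$ on $\partial B$. The maps $\Psi_t=(1-t)\Psi+t\Psi'$ are homeomorphisms, and $\Psi_t^{-1}(x)$ is continuous in $t$. A point of $A\triangle A'$ therefore lies on some $\Psi_t(\partial B)$, and hence in $\partial^\rho A$. Bounded subsets of $C^\beta(\partial B)$ have entropy $O(\rho^{-(d-1)/\beta})$ in the supremum norm [Kolmogorov and Tikhomirov (1961)].

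(ii) Each set in $\mathscr T$ is the image of $B$ under a bi-Lipschitz map of $\mathbb R^d$ with uniformly bounded constants. For convex sets, use the radial map about the center of an inscribed ball. Hence
$$|\partial^\rho A\cap B(x,t)|\lesssim\rho\,t^{d-1},\qquad0<\rho\le t.$$
The kernel of $\Delta_j$ is supported in $B(0,2^{-j})$. Its $k$th derivatives are $O(2^{j(d+k)})$, and its integral is zero for $j\ge1$.

It follows that $\Delta_j1_A$ is supported on a set of measure $O(2^{-j})$ and has $k$th derivatives $O(2^{jk})$. For $\rho\le2^{-j}$ the same holds for $\Delta_j(1_A-1_{A'})$, with an extra factor $2^j\rho$ in the derivative bounds. Now apply (3). For $\rho>2^{-j}$ use the triangle inequality.

(iii) By (3) and the bounds just obtained, the squared norm is at most a multiple of
$$\sum_{k<i\le j\le l}\|\nabla\Delta_i1_A\|_2\|\Delta_j1_A\|_2\lesssim\sum_{k<i\le j\le l}2^{(i-j)/2}\lesssim l-k.\qquad\square$$

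**PROOF OF LEMMA 6.** Write $A=B(v,r)$ and $A'=B(v',r')$. Their Hausdorff distance is $D=|v-v'|+|r-r'|$, which we may assume to be positive. We first show that, for $\rho\le1$,
$$|\partial^\rho A\cap\partial^\rho A'|\lesssim\rho\sqrt{\rho/D}.\tag{16}$$
If the ray from $v$ in the direction $\omega$ meets the intersection, then $|v+r\omega-v'|^2-r'^2=O(\rho)$. As a function of the angle $\phi$ between $\omega$ and $v-v'$, the left side is $b_0+b_1\cos\phi$, where
$$b_0=|v-v'|^2+r^2-r'^2,\qquad b_1=2r|v-v'|.$$
We have $|b_0|+b_1\gtrsim D$. So these directions form a set of measure $O(\sqrt{\rho/D})$, and (16) follows.

Let $k$ be the largest $j\in\{0,\dots,J\}$ with $2^jD\le1$, or $k=-1$ if there is none. With $T=T_{A,A'}$,
$$QP_JT-QP_k1_A=\sum_{0\le j\le k}Q\Delta_j(T-1_A)+\sum_{k<j\le J}Q\Delta_jT.$$
By Lemma 5(ii), the first sum has norm $\lesssim\sum_{j\le k}2^jD\lesssim1$. A term with $j=0$ in the second sum has norm $O(1)$.

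For $j\ge1$, $\rho=2^{-j}$ and $i=0,1$ we have
$$|\nabla^i\Delta_jT(x)|\lesssim2^{ji}\int_0^11_{\partial^\rho A_t}(x)\,dt.$$
The discs $A_t$ and $A_{t'}$ are at distance $|t-t'|D$, so (16) gives
$$\|\nabla^i\Delta_jT\|_2^2\lesssim4^{ji}\rho\int_0^1\!\!\int_0^1\Big(\frac\rho{|t-t'|D}\Big)^{1/2}dt\,dt'\lesssim4^{ji}2^{-j}(2^jD)^{-1/2}.$$
By (3), $\|Q\Delta_jT\|_2\lesssim(2^jD)^{-1/4}$. The sum of these bounds over $k<j\le J$ is $O(1)$. □
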